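\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ws}{w_\star}
\newcommand{\GD}{\mathsf{GD}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Exactly $d$ Heads Are Needed for Optimal In-Context Regression\\
by Linear Self-Attention with a Non-Zero Prior Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One layer of linear self-attention (LSA) learns linear regression in context by
a step of gradient descent (GD) when the task prior is centered. For a prior with
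mean $\ws\neq0$, Gaussian features in $\R^d$ and noiseless labels,
\citet{xie2025} proved that heads beyond the first $d+1$ do not help, and
observed in experiments that a gap to GD remains. We compute the optimal risk in
their model for every number of heads $H$ and every context size $C$. It
decreases strictly until $H=d$ and is constant afterwards, and the remaining gap
is exactly $2\|\ws\|^2/(Cd+2)$. For $H\le d$, the gap multiplied by $C$ tends to
$2\|\ws\|^2/\bigl(H-1+\frac{2}{d-H+2}\bigr)$ as $C\to\infty$. We also find the
exact saturation threshold and the remaining gap for every non-degenerate feature
distribution with finite fourth moments, every positive definite prior covariance
and every noise level. With noisy labels, the Gaussian threshold jumps from $d$
to $d+1$ at an explicit size of the prior mean. The gap can be closed by adding
heads if and only if the features lie on a quadric $x^\top Dx=1$, as normalized
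features do. Finally, with a trainable initial guess for the query, one GD step
from the prior mean is globally optimal for all $H$ and $C$.
\end{abstract}

\section{Introduction}

In-context learning (ICL) is the ability of a trained model to solve a new task
from examples in its prompt \citep{brown2020}. Linear regression is the usual
test case for theories of ICL \citep{garg2022}. There, one head of linear
self-attention (LSA) can take a step of gradient descent (GD)
\citep{oswald2023}, and under a centered Gaussian prior this is the best it can
do \citep{ahn2023,mahankali2024}.

Tasks that share a common component have a prior mean $\ws\neq0$, and the GD step
should then start from $\ws$. \citet{zhang2024ltb} proved that a single head
falls short of this predictor. \citet{xie2025} asked whether more heads help.
Their main theorem says that the optimal risk stops improving at or before $d+1$
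heads. Their experiments suggest that the earlier heads do help, and that a gap
proportional to $\|\ws\|^2$ survives. This leaves a quantitative question:
\emph{how much is each head worth, and which is the last useful one?}

We answer it at every finite context size. The output of LSA is a linear function
of the second moments of the context, with no constant term. To produce the term
$\ws^\top x_q$, the model must therefore \emph{estimate the number $1$} from the
context. With Gaussian features and no noise, the best estimate is a multiple of
$\sum_i\|x_i\|^2$, and each head can supply roughly one coordinate of this
squared norm. The gap to GD is then $\|\ws\|^2$ times the error of the estimate.

\paragraph{Contributions.}
\begin{enumerate}
\item We replace the upper bound $d+1$ by the exact saturation threshold, and
compute the gap at saturation, for general features, prior covariance and noise
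(Theorem~\ref{thm:head}). In the model of \citet{xie2025} the threshold is $d$
(Corollary~\ref{cor:gauss}).
\item For Gaussian features, we bound the gap from both sides below the
threshold and find its large-context limit in closed form
(Theorem~\ref{thm:law}). For isotropic priors we compute it exactly for all $H$
and $C$ (Theorem~\ref{thm:exact}).
\item We compute the cost of a misaligned initial guess. We also prove the global
optimality conjectured by \citet{xie2025} for a trainable guess, for any number
of heads (Theorem~\ref{thm:yq}).
\end{enumerate}

\paragraph{Scope.}
The results concern global minima of the population risk of one LSA layer. They
make no claim about training dynamics.

\subsection{Related Work}

For centered priors, \citet{ahn2023} and \citet{mahankali2024} identify the
optimal single head, and \citet{zhang2024trained} prove that gradient flow
reaches it. For non-zero means, \citet{zhang2024ltb} prove a lower bound on the
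gap of a single head. They also show that adding a linear MLP makes
preconditioned GD from $\ws$ optimal. Their paper and that of \citet{xie2025} are
the closest to ours, and we compare with them after each theorem.
\citet{cui2024} show a benefit of several heads for softmax attention, which is a
different hypothesis class.

Some of our tools are known. Splitting the risk over the coordinates of the query
comes from \citet{ahn2023}, and sign symmetry is standard in the centered case
\citep{mahankali2024}. \citet{yau2024} view multi-head linear attention as a
linear predictor on polynomial features. The link between sums of products and
subspaces on which a form vanishes is a basic fact about slice rank
\citep{sawin2016}. We use that link to solve the non-convex minimization over
models with $H$ heads.

\section{Preliminaries}\label{sec:prelim}

A prompt consists of $C\ge1$ examples $(x_i,y_i)\in\R^d\times\R$, a query $x_q$
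and an \emph{initial guess} $y_q$ for its label. Its embedding matrix is
\[
E=\begin{bmatrix}x_1&\cdots&x_C&x_q\\ y_1&\cdots&y_C&y_q\end{bmatrix}.
\]
We set $y_q=0$ until Section~\ref{sec:yq}.

\paragraph{Linear regression tasks.}
The following are drawn independently.
\begin{itemize}
\item The task is $\widehat w=\ws+\epsilon$, where $\epsilon\sim\cN(0,\Psi)$ and
$\Psi\succ0$.
\item The features $x_q,x_1,\dots,x_C$ are i.i.d.\ copies of a vector $x$ with
finite fourth moments. We assume that $x$ is \emph{non-degenerate}: no symmetric
$D\ne0$ has $x^\top Dx=0$ almost surely. Every law with a density is
non-degenerate.
\item The noise variables $\xi_q,\xi_1,\dots,\xi_C$ are standard Gaussian. The
labels are $y_i=\widehat w^\top x_i+\sigma\xi_i$ and
$y=\widehat w^\top x_q+\sigma\xi_q$, with $\sigma\ge0$.
\end{itemize}
Non-degeneracy implies $\Sigma=\E xx^\top\succ0$. The substitution
$(x,\widehat w)\mapsto(\Sigma^{-1/2}x,\Sigma^{1/2}\widehat w)$ can be absorbed
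into the weights below, so we take $\E xx^\top=I$ without loss of generality. The
\emph{standard model} is that of \citet{xie2025}: $x\sim\cN(0,I)$, $\Psi=I$ and
$\sigma=0$.

\paragraph{Linear self-attention.}
The class $\cF_H$ of models with $H\ge1$ heads consists of the functions
\begin{equation}\label{eq:lsa}
f(E)=\Bigl[E+\frac1C\sum_{h=1}^H W_h^PW_h^V E\,W^M E^\top (W_h^K)^\top W_h^QE
\Bigr]_{d+1,\,C+1}.
\end{equation}
The matrices $W_h^P,W_h^V,W_h^K,W_h^Q\in\R^{(d+1)\times(d+1)}$ are arbitrary, and
$W^M=\operatorname{diag}(I_C,0)$.

\paragraph{ICL risk.}
The risk is $\cR(f)=\E(f(E)-y)^2$. To define the GD baseline, put
\[
t_i=y_i-\ws^\top x_i,\qquad g=\frac1C\sum_{i=1}^C t_ix_i,\qquad
\Omega=\E gg^\top,\qquad \Gamma=\Psi\Omega^{-1}.
\]
Since $\E[g\mid\epsilon]=\epsilon$, we have $\Omega\succeq\Psi\succ0$, and
$\Gamma$ is invertible. The vector $-g$ is the least-squares gradient at $\ws$.
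One optimally preconditioned step from $\ws$ gives
\[
f_\GD=(\ws+\Gamma g)^\top x_q,\qquad
\cR_\GD=\cR(f_\GD)=\sigma^2+\tr(\Psi-\Psi\Omega^{-1}\Psi).
\]
This is the baseline of \citet{zhang2024ltb}. For Gaussian features,
\begin{equation}\label{eq:omega}
\Omega=\Psi+\tfrac1C\bigl(\Psi+(\tr\Psi+\sigma^2)I\bigr).
\end{equation}
If also $\Psi=I$, then $\Gamma=\eta I$ with $\eta=C/(C+d+1+\sigma^2)$, so $f_\GD$
is an ordinary GD step. We study the \emph{gap}
\[
\Delta_H=\inf_{f\in\cF_H}\cR(f)-\cR_\GD .
\]

\section{Multi-Head Linear Self-Attention}\label{sec:multi}

The first theorem is stated in terms of two constants of the data distribution:
\[
\nu=\min_{D=D^\top,\ \tr D=1}\Var(x^\top Dx),\qquad
\kappa=\frac{2}{C^2}\,\E\|X\Psi X^\top+\sigma^2I_C\|_F^2>0,
\]
where $X$ has rows $x_i^\top$. The minimum is attained at a unique matrix
$D_\star$, because $\E(x^\top Dx)^2$ is a positive definite form in $D$. Define
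\[
Z=C+\nu+\frac{\nu\sigma^4}{\kappa},\qquad \gamma=\frac\nu Z,\qquad
c_\star=\frac{\gamma\sigma^2}{\kappa},\qquad
A_\star=\frac CZD_\star-c_\star\Psi,
\]
and let $\phi(x,t)=x^\top A_\star x+c_\star t^2$. For a function $p$ on
$\R^{d+1}$, write $\bar p=\frac1C\sum_ip(x_i,t_i)$. We will see that $\bar\phi$
is the best estimate of $1$ that LSA can form, and that $\gamma$ is its mean
squared error. Finally, let $\iota(A)$ be the larger of the number of positive
and the number of negative eigenvalues of a symmetric matrix $A$.

\begin{theorem}[Exact saturation]\label{thm:head}
Let $\ws\neq0$ and $s=\Gamma^{-1}\ws$, and set
\[
H_\star=\begin{cases}
\min\{d,\ 1+\iota(A_\star)\}&\text{if }4c_\star\, s^\top A_\star s\le1,\\
1+\iota(A_\star)&\text{otherwise.}
\end{cases}
\]
For all $H$ and $C$ the infimum defining $\Delta_H$ is attained, and
\[
\Delta_1>\Delta_2>\dots>\Delta_{H_\star}=\Delta_{H_\star+1}=\dots
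=\gamma\|\ws\|^2 .
\]
For $H\ge H_\star$ the unique optimal predictor is
$(\bar\phi\,\ws+\Gamma g)^\top x_q$. If instead $\ws=0$, then $\Delta_H=0$ for
all $H$.
\end{theorem}

The proof is in Appendix~\ref{app:head}, and its idea is short. A model is a list
of $d$ quadratic forms on $\R^{d+1}$, one for each coordinate of the query. The
list can be built from $H$ heads exactly when its forms vanish on a common
subspace of codimension at most $H$. The risk is a strictly convex function of
the list, with minimizer $\phi(x,t)\ws+t\,\Gamma x$. So the threshold is found by
determining the largest subspace on which this map vanishes.

Without noise we have $c_\star=0$, so \emph{$d$ heads suffice for every feature
distribution in our setting}. For Gaussian features the constants are explicit.
Put
\begin{equation}\label{eq:K}
K=(C+1)\tr(\Psi^2)+(\tr\Psi+\sigma^2)^2,\qquad
\lambda=\frac{C}{2+C(d+\sigma^4/K)} .
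\end{equation}

\begin{corollary}[Gaussian features]\label{cor:gauss}
Let $x\sim\cN(0,I)$ and $\ws\ne0$. Then
\[
\Delta_{H_\star}=\frac{2\|\ws\|^2}{2+C(d+\sigma^4/K)},\qquad
H_\star=\begin{cases}
d&\text{if }4\lambda^2\sigma^2\,s^\top(KI-\sigma^2\Psi)s\le K^2,\\
d+1&\text{otherwise.}\end{cases}
\]
In the standard model $H_\star=d$, and for every $H\ge d$,
\[
\min_{f\in\cF_H}\cR(f)=\frac{d(d+1)}{C+d+1}+\frac{2\|\ws\|^2}{Cd+2}.
\]
\end{corollary}

For any $\sigma>0$, a large enough prior mean therefore makes all $d+1$ heads
necessary. When $\Psi=I$, this happens exactly for
$\|\ws\|>\eta K/(2\lambda\sigma\sqrt{K-\sigma^2})$.

Theorem~\ref{thm:head} also says when heads alone can recover GD. We have
$\gamma=0$ if and only if $\nu=0$, that is, if and only if $x^\top Dx=1$ almost
surely for some $D$. For example, let the first $k$ coordinates of $x$ be uniform
on the sphere of radius $\sqrt k$, and let the others be independent standard
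Gaussians. Then $A_\star=\operatorname{diag}(I_k,0)/k$ and $c_\star=0$. The gap
closes at exactly $\min\{d,k+1\}$ heads, with no initial guess and no MLP.

\textbf{Relation to earlier work.}
Theorem~1 of \citet{xie2025} gives $H_\star\le d+1$ by showing that the
hypothesis class stops growing. It gives no lower bound on $H_\star$ and no value
for the risk. Their Theorem~2 asserts that the risk has no non-trivial stationary
point when $\ws\ne0$ and $C\to\infty$. That assertion is incorrect. In the limit
$\frac1C\sum_iy_ix_i$ equals $\widehat w$, so one head attains zero risk in the
standard model. Their proof treats distinct examples as independent, although the
examples share $\widehat w$. The limitation that they describe is nevertheless
real at finite $C$, and Corollary~\ref{cor:gauss} gives its size.

\medskip
We turn to models with at most $d$ heads, where the minimization is constrained
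and non-convex.

\begin{theorem}[The value of each head]\label{thm:law}
Let $x\sim\cN(0,I)$, $\ws\ne0$ and $1\le H\le d$. For all $\Psi\succ0$,
$\sigma\ge0$ and $C\ge1$,
\begin{equation}\label{eq:sandwich}
\frac{2\|\ws\|^2}{C(H+1)+2}<\Delta_H<\frac{2\|\ws\|^2}{C(H-1)+2}.
\end{equation}
With the other parameters fixed,
\begin{equation}\label{eq:limit}
\lim_{C\to\infty}C\Delta_H=\frac{2\|\ws\|^2}{H-1+\frac{2}{d-H+2}} .
\end{equation}
\end{theorem}

Neither statement depends on $\Psi$ or $\sigma$. The limit is $(d+1)\|\ws\|^2$
for one head, $\frac{2d}{d+2}\|\ws\|^2$ for two heads and $\frac2d\|\ws\|^2$ for
$d$ heads. For long contexts the second head thus divides the gap by about $d/2$,
after which the gap decays like $1/H$.

For isotropic priors we can solve the problem at every finite $C$. Let
$r=d-H+\sigma^2$ and $L=K+d-H$. For $\tau\ge0$ define
\[
T_{11}=1+\frac C2\Bigl(H+\frac{r^2}{L}\Bigr),\quad
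T_{12}=\frac C2\Bigl(1+\frac{r(\tau^2-1)}{L}\Bigr),\quad
T_{22}=\frac C2\Bigl(1+\frac{(\tau^2-1)^2}{L}\Bigr)+\eta\tau^2 .
\]

\begin{theorem}[Exact risk for every head count]\label{thm:exact}
Let $x\sim\cN(0,I)$ and $\Psi=I$. For all $\ws$, $\sigma\ge0$, $C\ge1$ and
$1\le H\le d$,
\begin{equation}\label{eq:exact}
\Delta_H=\inf_{\tau\ge0}\left\{
\frac{T_{22}\|\ws\|^2-2T_{12}\eta\tau\|\ws\|+T_{11}\eta^2\tau^2}
{T_{11}T_{22}-T_{12}^2}
+\frac{(d-H)\eta^2\tau^2}{C+\eta\tau^2}\right\}.
\end{equation}
\end{theorem}

The search over all attention weights is thus reduced to an explicit rational
function of one variable. The variable $\tau$ is the slope of the common zero
subspace along $\ws$. Together with Corollary~\ref{cor:gauss}, this covers every
$H$. Theorems~\ref{thm:law} and~\ref{thm:exact} are proved in
Appendices~\ref{app:law} and~\ref{app:exact}.

\textbf{Relation to earlier work.}
For one head, \citet[Theorem~4.1]{zhang2024ltb} give
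$\Delta_1\ge2\|\ws\|^2/(3(C+1))$.\footnote{The first arXiv version states a
maximum of this term and a second one, which equals $d\|\ws\|^2/(C+1)^2$ in the
standard model. For $d\ge(C+1)^2$ the second term is incompatible with the upper
bound in \eqref{eq:sandwich}, so we compare with the first.}
Inequality~\eqref{eq:sandwich} raises the constant $2/3$ to $1$ for every $C$.
By \eqref{eq:limit}, the true gap exceeds their bound by a factor tending to
$3(d+1)/2$. For $H\ge2$ we know of no earlier quantitative lower bound.

\section{\texorpdfstring{$y_q$}{yq}-Linear Self-Attention}\label{sec:yq}

\subsection{Formulation}

The $y_q$-LSA model of \citet{xie2025} is a single head with the trainable
initial guess $y_q=w^\top x_q$. We allow $H$ heads and, as in their experiments,
an offset:
\[
y_q=w^\top x_q+\beta .
\]
Let $\Delta_H(w,\beta)$ be the gap when $(w,\beta)$ is fixed and the attention
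weights are optimized. In this section we assume $\E x=0$. This is needed only
for the offset.

\subsection{Analysis}

\begin{theorem}[The cost of an initial guess]\label{thm:yq}
The following hold for every $C\ge1$.
\begin{enumerate}
\item[(a)] $\Delta_H(w,0)$ equals the gap $\Delta_H$ of Section~\ref{sec:multi}
for the prior mean $\ws-w$.
\item[(b)] $\Delta_H(w,\beta)\ge\gamma(\|\ws-w\|^2+\beta^2)$. Equality holds for
$H\ge d+1$, and for $H\ge d$ if $\sigma=0$.
\item[(c)] If $(w,\beta)$ is trained as well, the minimum risk is $\cR_\GD$ for
every $H\ge1$, and every global minimizer equals $f_\GD$ almost surely. If
$\nu>0$, every global minimizer has $w=\ws$ and $\beta=0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:yq}. When $\nu>0$, one head with the correct
guess is strictly better than any number of heads with an incorrect one.

\textbf{Relation to earlier work.}
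Theorem~4 of \citet{xie2025} states that GD from $\ws$ is a stationary point of
$y_q$-LSA as $C\to\infty$, and they conjecture that it is a global optimum. For
one head and Gaussian features with $d\ge2$, the conjecture already follows from
\citet[Theorem~5.3]{zhang2024ltb}, whose linear transformer blocks include
$y_q$-LSA. Part (c) extends this to several heads and non-Gaussian features.

\section{Comparison with Reported Experiments}

We ran no new experiments. The theorems account for three observations of
\citet[Section~5.1]{xie2025}, made in the standard model with $d=C=10$. There
$\cR_\GD=110/21$ and $\gamma=1/51$.

\paragraph{Number of heads.}
For $\ws=(2,\dots,2)$, they report that the loss falls as heads are added and
levels off above the GD loss. The optimal gap is $40/51\approx0.784$ for all
$H\ge10$, so the eleventh head adds nothing. The tenth is needed: completing the
square in \eqref{eq:exact} gives $\Delta_9\ge40/T_{11}>0.869$.

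\paragraph{Prior mean.}
With $11$ heads they find a gap roughly linear in $\|\ws\|^2$. The optimal gap is
exactly $\|\ws\|^2/51$.

\paragraph{Initial guess.}
With $11$ heads and $\ws=0$ they find a gap proportional to $\|w\|^2$ and to
$\beta^2$. The optimal gap is exactly $(\|w\|^2+\beta^2)/51$.

\section{Conclusion}

Under a non-zero prior mean, additional LSA heads serve to estimate a constant
that the architecture lacks. The error of the best estimate fixes the final gap
to GD, and the signature of its quadratic form governs the number of useful
heads. In the standard model that number is $d$, and the optimal risk is now
known for every head count and context size.

\paragraph{Limitations.}
Below the threshold, our formulas assume Gaussian features, and the exact
finite-context formula also assumes that the prior is isotropic after whitening.
We do not treat softmax, several layers, or convergence of training to the
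optimum.

\appendix

\section{Proofs of Section~\ref{sec:multi}}

We write $e_j$ for the standard basis vectors, and $v[k]$ and $A[k,l]$ for
entries. We repeatedly use the least-norm formula: if $W\succ0$ and $B$ has
independent rows, then
\begin{equation}\label{eq:ln}
\min\{u^\top Wu:Bu=b\}=b^\top(BW^{-1}B^\top)^{-1}b,
\end{equation}
and the minimizer is $u=W^{-1}B^\top(BW^{-1}B^\top)^{-1}b$.

\subsection{Reduction to quadratic forms}

Let $b_h^\top$ be the last row of $W_h^PW_h^V$, and let $a_j^h$ be the $j$th
column of $(W_h^K)^\top W_h^Q$. These vectors range freely over $\R^{d+1}$. For
$(x,t)\in\R^d\times\R$ put $z=(x,\ t+\ws^\top x)$. This is an invertible linear
change of variables, and it sends $(x_i,t_i)$ to $(x_i,y_i)$. Expanding
\eqref{eq:lsa} gives
\begin{equation}\label{eq:forms}
f(E)=y_q+\sum_{j=1}^d\bar p_j\,x_q[j]+\bar p_{d+1}\,y_q,\qquad
p_j(x,t)=\sum_{h=1}^H(b_h^\top z)\bigl((a_j^h)^\top z\bigr).
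\end{equation}
Call a finite list $(p_j)$ of quadratic forms on $\R^{d+1}$
\emph{$H$-realizable} if $p_j=\sum_{h\le H}l_hl_{hj}$ for some linear forms $l_h$
and $l_{hj}$. Let $\cP_H$ be the set of $H$-realizable lists
$p=(p_1,\dots,p_d)$. When $y_q=0$, the class $\cF_H$ consists exactly of the
predictors $\bar p^\top x_q$ with $p\in\cP_H$.

\begin{lemma}\label{lem:iso}
A list is $H$-realizable if and only if all its forms vanish on a common subspace
$N\subseteq\R^{d+1}$ of codimension at most $H$. The set $\cP_H$ is closed, and
it contains every list of $d$ forms when $H\ge d+1$.
\end{lemma}

\begin{proof}
If the list is realizable, take $N=\bigcap_h\ker l_h$. Conversely, choose linear
coordinates in which $N$ is the zero set of the first $k\le H$ coordinates. If a
quadratic form vanishes on $N$, each of its monomials contains one of these $k$
coordinates. Grouping the monomials gives the required expression.

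For $H\ge d+1$ we may take $N=\{0\}$. For $H\le d$, let $p^{(n)}\to p$ with
$p^{(n)}\in\cP_H$. For each $n$ choose $d+1-H$ orthonormal vectors on whose span
$p^{(n)}$ vanishes. Along a subsequence they converge to orthonormal vectors, and
$p$ vanishes on the span of the limits.
\end{proof}

Each quadratic form has a unique expression
$p_j(x,t)=x^\top A_jx+t\,v_j^\top x+c_jt^2$ with $A_j$ symmetric. Write
$\|v\|_\Omega^2=v^\top\Omega v$, and for $m\in\R$ define
\begin{equation}\label{eq:J}
J(A,c;m)=(\tr D+c\sigma^2-m)^2+\frac1C\Var(x^\top Dx)+\kappa c^2,
\qquad D=A+c\Psi .
\end{equation}

\begin{lemma}\label{lem:risk}
For a quadratic form $p_0$ with coefficients $(A,v,c)$, and for $m\in\R$ and
$u\in\R^d$,
\begin{equation}\label{eq:one}
\E(\bar p_0-m-u^\top\epsilon)^2=J(A,c;m)+\|v-\Gamma^\top u\|_\Omega^2
+u^\top(\Psi-\Psi\Omega^{-1}\Psi)u .
\end{equation}
Consequently
\begin{equation}\label{eq:excess}
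\cR(\bar p^\top x_q)-\cR_\GD=F(p):=\sum_{j=1}^d
\Bigl(J(A_j,c_j;\ws[j])+\|v_j-\Gamma^\top e_j\|_\Omega^2\Bigr).
\end{equation}
Both $J(\cdot,\cdot;m)$ and $F$ are quadratic functions with positive definite
Hessian.
\end{lemma}

\begin{proof}
Let $S=X^\top X/C$ and $\ell=\frac1C\sum_it_i^2$, and recall that
$t_i=\epsilon^\top x_i+\sigma\xi_i$. Then
\[
\bar p_0-m-u^\top\epsilon
=\bigl(\tr(AS)+c\ell-m\bigr)+\bigl(v^\top g-u^\top\epsilon\bigr).
\]
Under $(\epsilon,\xi)\mapsto(-\epsilon,-\xi)$ the first term is even and the
second is odd, so they are orthogonal in $L^2$.

Since $\E g\epsilon^\top=\Psi$, the odd term has second moment
$v^\top\Omega v-2v^\top\Psi u+u^\top\Psi u$. Completing the square gives the last
two terms of \eqref{eq:one}.

Given $X$, the vector $(t_i)$ is centered Gaussian with covariance
$X\Psi X^\top+\sigma^2I_C$. Hence $\E[\ell\mid X]=\tr(\Psi S)+\sigma^2$ and
$\E\Var(\ell\mid X)=\kappa$. The even term therefore has second moment
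$\E(\tr(DS)+c\sigma^2-m)^2+\kappa c^2$. This equals $J(A,c;m)$, because $\tr(DS)$
is the average of $C$ independent copies of $x^\top Dx$, which has mean $\tr D$.

Averaging over the query and its noise gives
$\cR(\bar p^\top x_q)=\sigma^2+\sum_j\E(\bar p_j-\ws[j]-\epsilon[j])^2$, and
\eqref{eq:excess} follows.

Finally, suppose that $J(A,c;0)=0$. Then $c=0$, and $x^\top Ax$ has mean and
variance zero. Non-degeneracy gives $A=0$. Together with $\Omega\succ0$, this
proves positive definiteness.
\end{proof}

\begin{lemma}\label{lem:const}
The minimum of $J(\cdot,\cdot;m)$ is $\gamma m^2$. It is attained only at
$(A,c)=(mA_\star,mc_\star)$.
\end{lemma}

\begin{proof}
Uniqueness follows from Lemma~\ref{lem:risk}. If $\nu=0$, then $A_\star=D_\star$
and $c_\star=0$, and the stated point has $J=0$.

Let $\nu>0$. For fixed $\alpha=\tr D$, the least value of $\Var(x^\top Dx)$ is
$\nu\alpha^2$, attained at $D=\alpha D_\star$. It remains to minimize
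$\rho^2+\nu\alpha^2/C+\kappa c^2$ subject to $\rho+\alpha+\sigma^2c=m$. By
\eqref{eq:ln} the minimum is $m^2/(1+C/\nu+\sigma^4/\kappa)=\gamma m^2$. It is
attained at $\alpha=mC/Z$ and $c=m\gamma\sigma^2/\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:head} and Corollary~\ref{cor:gauss}}
\label{app:head}

\begin{proof}[Proof of Theorem~\ref{thm:head}]
\textbf{Step 1: The unconstrained optimum.}
The function $F$ is continuous and coercive, and $\cP_H$ is closed. So
$\Delta_H=\min_{\cP_H}F$ is attained. By Lemmas~\ref{lem:risk}
and~\ref{lem:const}, the unique minimizer of $F$ among all lists is
\[
p^\star(x,t)=\phi(x,t)\,\ws+t\,\Gamma x,\qquad F(p^\star)=\gamma\|\ws\|^2 .
\]
Thus $\Delta_H=\gamma\|\ws\|^2$ if and only if $p^\star\in\cP_H$. If $\ws=0$,
then $p^\star=t\,\Gamma x\in\cP_1$ and we are done. Assume now that $\ws\ne0$.

\textbf{Step 2: The subspaces on which $p^\star$ vanishes.}
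First consider subspaces $N=U\times\{0\}$. The list $p^\star$ vanishes on $N$ if
and only if $x^\top A_\star x$ vanishes on $U$. Such a $U$ meets the positive and
the negative spectral subspace of $A_\star$ only at $0$, so
$\dim U\le d-\iota(A_\star)$. This dimension is attained. Indeed, choose
coordinates in which the form is
$\sum_{i\le n_+}\alpha_i^2-\sum_{i\le n_-}\beta_i^2$. Impose $\alpha_i=\beta_i$
for $i\le\min(n_+,n_-)$, and set the unpaired $\alpha_i$ or $\beta_i$ to zero.
These are $\iota(A_\star)$ linear conditions. The least codimension of such an
$N$ in $\R^{d+1}$ is therefore $1+\iota(A_\star)$.

Next suppose that $p^\star$ vanishes on a subspace $N\not\subseteq\{t=0\}$. At
each point of $N$ with $t\neq0$, the equation $p^\star=0$ gives
$x=-(\phi(x,t)/t)s$. These points are dense in $N$. Hence $N$ lies in the plane
$\{(\alpha s,t):\alpha,t\in\R\}$. On this plane,
\[
p^\star(\alpha s,t)=(a\alpha^2+\alpha t+c_\star t^2)\,\ws,\qquad
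a=s^\top A_\star s .
\]
The binary form is not identically zero, so $N$ is a line and has codimension
$d$. Such a line exists if and only if $a\alpha^2+\alpha+c_\star=0$ has a real
solution. This holds if and only if $4ac_\star\le1$, also when $a=0$.

By Lemma~\ref{lem:iso}, the two cases show that $p^\star\in\cP_H$ if and only if
$H\ge H_\star$.

\textbf{Step 3: Strict decrease.}
Clearly $\Delta_{H+1}\le\Delta_H$. Suppose that equality holds, and let $p$
minimize $F$ on $\cP_H$. For $p'\in\cP_1$ and $\alpha\in\R$ we have
$p+\alpha p'\in\cP_{H+1}$, so $F(p+\alpha p')\ge F(p)$. The derivative of $F$ at
$p$ thus vanishes along every element of $\cP_1$. These elements span all lists,
by Lemma~\ref{lem:iso} with $d+1$ heads. Hence $\nabla F(p)=0$, so $p=p^\star$
and $H\ge H_\star$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
For Gaussian $x$ we have $\Var(x^\top Dx)=2\|D\|_F^2$. Thus $D_\star=I/d$ and
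$\nu=2/d$. An off-diagonal entry of $X\Psi X^\top+\sigma^2I_C$ has second moment
$\tr(\Psi^2)$. A diagonal entry has second moment
$(\tr\Psi+\sigma^2)^2+2\tr(\Psi^2)$. Summing gives $\kappa=2K/C$, and therefore
\[
\gamma=\frac{2\lambda}{C},\qquad c_\star=\frac{\lambda\sigma^2}{K},\qquad
A_\star=\lambda\Bigl(I-\frac{\sigma^2}{K}\Psi\Bigr).
\]
Since $K>\sigma^2\tr\Psi$, the matrix $A_\star$ is positive definite and
$\iota(A_\star)=d$. Now apply Theorem~\ref{thm:head}. In the standard model,
$\cR_\GD=d(1-\eta)=d(d+1)/(C+d+1)$.
\end{proof}

\subsection{A normal form for at most \texorpdfstring{$d$}{d} heads}
\label{app:normal}

For the rest of Appendix~A the features are Gaussian and $1\le H\le d$. Then
\eqref{eq:J} reads
\begin{equation}\label{eq:JG}
J(A,c;m)=\rho^2+\frac2C\|D\|_F^2+\frac{2K}{C}c^2,\qquad
\rho=m-\tr D-\sigma^2c .
\end{equation}

By Lemma~\ref{lem:iso}, a list is in $\cP_H$ exactly when it vanishes on some
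subspace $N$ of dimension $d+1-H$. Any such $N$ contains a subspace
$U\times\{0\}$ with $\dim U=d-H$. The orthogonal complement of $U\times\{0\}$ in
$N$ is a line. It is spanned either by $(e,-\tau)$, where $e\perp U$ is a unit
vector and $\tau\ge0$, or by $(0,1)$. We call the second case $\tau=\infty$.
Conversely, every such choice gives a subspace of dimension $d+1-H$.

Rotate the features and the task together so that
$U=\operatorname{span}(e_{H+1},\dots,e_d)$ and, for finite $\tau$, $e=e_1$. A
rotation $O$ replaces $p(x,t)$ by $Op(O^\top x,t)$, $\ws$ by $O\ws$ and $\Psi$ by
$O\Psi O^\top$, and it preserves the risk. For $u\in U$, a form with coefficients
$(A,v,c)$ takes at $(u+\alpha e_1,-\alpha\tau)$ the value
\[
u^\top Au+\alpha(2e_1^\top Au-\tau v^\top u)
+\alpha^2(A[1,1]-\tau v[1]+\tau^2c).
\]
So for finite $\tau$ it vanishes on $N$ if and only if, for all $k,l>H$,
\begin{equation}\label{eq:cons}
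A[k,l]=0,\qquad 2A[1,k]=\tau v[k],\qquad A[1,1]-\tau v[1]+\tau^2c=0 .
\end{equation}
For $\tau=\infty$ the conditions are, for all $k,l>H$,
\begin{equation}\label{eq:consinf}
A[k,l]=0,\qquad v[k]=0,\qquad c=0 .
\end{equation}
Once $N$ is fixed, the $d$ forms can be optimized separately.

\subsection{Proof of Theorem~\ref{thm:law}}\label{app:law}

\begin{proof}
\textbf{Step 1: The bounds at finite $C$.}
Let $U\subseteq\R^d$ have dimension $d-k$, and let $\Psi_U$ be the compression of
$\Psi$ to $U$. We minimize $J(A,c;m)$ under the sole constraint that $x^\top Ax$
vanishes on $U$. Use an orthonormal basis whose last $d-k$ vectors span $U$. The
constraint says that the $U$-block of $D$ equals $c\Psi_U$. The off-diagonal
entries outside this block are optimally zero. By \eqref{eq:JG}, we must minimize
\[
\rho^2+\frac2C\sum_{i\le k}D[i,i]^2+\frac2C\bigl(K+\|\Psi_U\|_F^2\bigr)c^2
\quad\text{subject to}\quad
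\rho+\sum_{i\le k}D[i,i]+(\tr\Psi_U+\sigma^2)c=m .
\]
By \eqref{eq:ln} the minimum is
\begin{equation}\label{eq:theta}
\frac{2m^2}{2+C(k+\theta_U)},\qquad
\theta_U=\frac{(\tr\Psi_U+\sigma^2)^2}{K+\|\Psi_U\|_F^2}.
\end{equation}
Here $\theta_U<1$ by \eqref{eq:K}, and $\theta_U>0$ if $U\neq\{0\}$.

Every $p\in\cP_H$ vanishes on some $U\times\{0\}$ with $\dim U=d-H$. Apply
\eqref{eq:theta} with $k=H$ to each form of an optimal $p$, and sum in
\eqref{eq:excess}. This gives the lower bound in \eqref{eq:sandwich}.

For the upper bound, take any $U$ of dimension $d+1-H\ge1$. Choose $(A_j,c_j)$ to
attain \eqref{eq:theta} with $k=H-1$ and $m=\ws[j]$, and let
$v_j=\Gamma^\top e_j$. The list vanishes on $U\times\{0\}$, so it lies in
$\cP_H$, and it gives the bound.

\textbf{Step 2: The limiting problem.}
Let $V$ be the infimum of $2\sum_j\|A_j\|_F^2$ over the lists $p\in\cP_H$ with
\begin{equation}\label{eq:unbiased}
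v_j=e_j,\qquad c_j=0,\qquad \tr A_j=\ws[j]\qquad(1\le j\le d).
\end{equation}
The set $\cP_H$ does not depend on $C$. The problem is feasible, as the list
$(t+\ws^\top x)x\in\cP_1$ shows. We claim that $C\Delta_H\to V$. By
\eqref{eq:omega}, $\Gamma=I+O(1/C)$.

Let $p$ be feasible. The list $\Gamma p$ vanishes wherever $p$ does, so it is in
$\cP_H$. Its $j$th form has coefficients
$(\sum_k\Gamma[j,k]A_k,\ \Gamma^\top e_j,\ 0)$. Hence
\[
C\,F(\Gamma p)=C\|(\Gamma-I)\ws\|^2
+2\sum_j\Bigl\|\sum_k\Gamma[j,k]A_k\Bigr\|_F^2
\longrightarrow2\sum_j\|A_j\|_F^2 .
\]
This proves $\limsup C\Delta_H\le V<\infty$.

Conversely, take an optimal list for each $C$. Its value of $F$ is $O(1/C)$. We
have $\Omega\succeq\Psi$ and $K/C\ge\tr(\Psi^2)$. So \eqref{eq:excess} and
\eqref{eq:JG} show that $v_j\to e_j$, $c_j\to0$ and $\tr D_j\to\ws[j]$, and that
the matrices $D_j=A_j+c_j\Psi$ are bounded. Pass to a subsequence along which
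$C\Delta_H$ tends to its lower limit and every $D_j$ converges. The limiting list
satisfies \eqref{eq:unbiased}, and it lies in $\cP_H$ because that set is closed.
Since $C\Delta_H\ge2\sum_j\|D_j\|_F^2$, we obtain $\liminf C\Delta_H\ge V$.

\textbf{Step 3: The value of $V$.}
The limiting problem is unchanged by the rotations of
Appendix~\ref{app:normal}. For finite $\tau$, conditions \eqref{eq:cons} and
\eqref{eq:unbiased} say that, for $k,l>H$,
\[
A_j[k,l]=0,\quad A_j[1,k]=\frac\tau2\delta_{jk},\quad
A_j[1,1]=\tau\delta_{j1},\quad
\sum_{i=2}^HA_j[i,i]=\ws[j]-\tau\delta_{j1}.
\]
Let $H\ge2$. It is optimal to make the $H-1$ terms of the last sum equal and to
set all unconstrained entries to zero. The objective is then
\[
(d-H+2)\tau^2+\frac{2}{H-1}\|\ws-\tau e\|^2 .
\]
As $N$ varies, the vector $\tau e$ ranges over $\R^d$. Minimizing over it gives
\[
\frac{\|\ws\|^2}{\frac1{d-H+2}+\frac{H-1}2},
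\]
which is the right side of \eqref{eq:limit}. For $H=1$ the constraints force
$\tau e=\ws$. The objective is $(d+1)\|\ws\|^2$, which is the same formula.

It remains to consider $\tau=\infty$. If $H<d$, then \eqref{eq:consinf}
contradicts $v_d=e_d$. If $H=d$, every feasible list satisfies
$2\sum_j\|A_j\|_F^2\ge\frac2d\sum_j(\tr A_j)^2=\frac2d\|\ws\|^2$, which is the
value already found.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\begin{proof}
Here $\Gamma=\eta I$ and $\Omega=I/\eta$. Fix $N$ and use the coordinates of
Appendix~\ref{app:normal}. Consider the $j$th form, with coefficients $(A,v,c)$,
and put $D=A+cI$ and $u=v-\eta e_j$. Its contribution to $F$ is
\[
\rho^2+\frac2C\|D\|_F^2+\frac{2K}{C}c^2+\frac1\eta\|u\|^2,
\qquad \rho+\tr D+\sigma^2c=\ws[j].
\]

\textbf{Step 1: Finite $\tau$.}
The first condition in \eqref{eq:cons} says that $D[k,l]=c\,\delta_{kl}$ for
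$k,l>H$. Substituting it changes the weight of $c^2$ to $2L/C$, and the
coefficient of $c$ in the trace constraint to $r$. Variables that appear in no
constraint are optimally zero. The others fall into independent groups.

For each $k>H$ there is a group $(D[1,k],u[k])$. Its cost is
$\frac4CD[1,k]^2+\frac1\eta u[k]^2$, and its constraint is
$2D[1,k]-\tau u[k]=\eta\tau\delta_{jk}$. By \eqref{eq:ln} its minimum cost is
$\eta^2\tau^2\delta_{jk}/(C+\eta\tau^2)$.

The last group has cost
\[
\rho^2+\frac2C\sum_{i\le H}D[i,i]^2+\frac{2L}Cc^2+\frac1\eta u[1]^2
\]
and the two linearly independent constraints
\[
\rho+\sum_{i\le H}D[i,i]+rc=\ws[j],\qquad
D[1,1]+(\tau^2-1)c-\tau u[1]=\eta\tau\delta_{j1}.
\]
For this group, the matrix $BW^{-1}B^\top$ in \eqref{eq:ln} is
$T=\bigl(\begin{smallmatrix}T_{11}&T_{12}\\T_{12}&T_{22}\end{smallmatrix}\bigr)$.
In particular $\det T>0$. The minimum cost is $b^\top T^{-1}b$ with
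$b=(\ws[j],\ \eta\tau\delta_{j1})$.

Summing over $j$, the least value of $F$ among lists that vanish on $N$ is
\[
\frac{T_{22}\|\ws\|^2-2T_{12}\eta\tau\,e^\top\ws+T_{11}\eta^2\tau^2}{\det T}
+\frac{(d-H)\eta^2\tau^2}{C+\eta\tau^2}.
\]
We have $0\le r<d+\sigma^2<K\le L$, so $T_{12}>0$. The best unit vector $e$
therefore has $e^\top\ws=\|\ws\|$. This choice is admissible, since
$\dim U\le d-1$. It gives the expression in braces in \eqref{eq:exact}.

\textbf{Step 2: $\tau=\infty$.}
By \eqref{eq:consinf} and \eqref{eq:ln}, the least value of $F$ is
\[
\frac{\|\ws\|^2}{1+CH/2}+(d-H)\eta .
\]
This is the limit of the expression in braces as $\tau\to\infty$, because
$T_{22}\sim C\tau^4/(2L)$, $T_{12}=O(\tau^2)$ and
$T_{12}^2/T_{22}\to Cr^2/(2L)$. The infimum over finite $\tau$ thus accounts for
every $N$.
\end{proof}

\section{Proofs of Section~\ref{sec:yq}}\label{app:yq}

\begin{proof}[Proof of Theorem~\ref{thm:yq}]
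\textbf{Step 1: The risk.}
Substitute $y_q=w^\top x_q+\beta$ in \eqref{eq:forms}, and replace $p_j$ by
$p_j+w[j]p_{d+1}$ for $j\le d$. This change is invertible and preserves common
zero subspaces. By Lemma~\ref{lem:iso}, the available predictors are exactly
\[
f=(w+\bar p)^\top x_q+\beta(1+\bar p_{d+1}),
\]
where $p=(p_1,\dots,p_d)$ and the list $(p,p_{d+1})$ is $H$-realizable.

Let $\mu=\ws-w$, and let $F_\mu$ be the function in \eqref{eq:excess} with $\mu$
in place of $\ws$. The query is centered and independent of the context, so
\eqref{eq:one} gives
\begin{equation}\label{eq:yqrisk}
\cR(f)-\cR_\GD=F_\mu(p)+\beta^2\,\E(1+\bar p_{d+1})^2 .
\end{equation}

\textbf{Step 2: Parts (a) and (b).}
For $\beta=0$ we may take $p_{d+1}=0$, and the problem is to minimize $F_\mu$
over $\cP_H$. This proves (a).

By \eqref{eq:one} and Lemma~\ref{lem:const}, the two terms of \eqref{eq:yqrisk}
are at least $\gamma\|\mu\|^2$ and $\gamma\beta^2$. Both bounds are attained by
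$p=\phi\mu+t\,\Gamma x$ and $p_{d+1}=-\phi$. This list is $(d+1)$-realizable. If
$\sigma=0$, then $c_\star=0$ and the list vanishes on the line $\{x=0\}$, so it
is $d$-realizable. This proves (b).

\textbf{Step 3: Part (c).}
The right side of \eqref{eq:yqrisk} is non-negative. It is zero for $w=\ws$,
$\beta=0$, $p=t\,\Gamma x$ and $p_{d+1}=0$, which uses one head. So the minimum
risk is $\cR_\GD$ for every $H$.

At any global minimizer both terms of \eqref{eq:yqrisk} vanish. It follows that
$\beta(1+\bar p_{d+1})=0$ almost surely, that $\gamma(\|\mu\|^2+\beta^2)=0$, and,
by uniqueness of the minimizer of $F_\mu$, that $p=\phi\mu+t\,\Gamma x$. If
$\nu>0$, then $\gamma>0$, so $\mu=0$ and $\beta=0$. If $\nu=0$, then $\bar\phi=1$
almost surely. In both cases $f=(w+\mu+\Gamma g)^\top x_q=f_\GD$ almost surely.
\end{proof}

\end{document}
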